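# A Short Proof of the Smooth Sensitivity Bound for the Gini Index

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lan and Reiter (2025) show how to release the Gini index under differential privacy. Their main theorem bounds the local sensitivity of the index over all datasets within $k$ changes of the confidential one. We give a short proof of a stronger bound. When all incomes but one are fixed, the index equals a constant plus a nonnegative remainder, and the remainder is at most the width of the income range divided by total income. This follows by summing one triangle inequality, with no ranks, derivatives or search for the worst change. The resulting bound never exceeds their main bound, and it is at most half of their relaxed bound whenever the latter is below one. It does not require extreme values of the Gini index. We also give brief proofs of their theorems on extremal subsets and on accuracy.

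*Keywords:* confidentiality; income inequality; local sensitivity; privacy.

## 1 Introduction

Statistical agencies often summarize income inequality with the Gini index, and they usually compute it from records they have promised to protect. Differential privacy (Dwork et al. 2006) makes such a promise precise. Its standard mechanism is of little use here, because in the worst case one record can move the index from zero to one.

Lan and Reiter (2025), henceforth LR, overcome this difficulty using smooth sensitivity (Nissim et al. 2007); see also Lan (2026). Their main result, LR Theorem 4.3, bounds the local sensitivity at every dataset within $k$ changes of the observed one. Their relaxed bound and their accuracy guarantee, LR Theorems 4.4 and 4.5, build on it. Li and Reiter (2026) carry out a similar program for the mean log deviation and the Theil index.

The only proof of the Gini bound that we know is that of LR. It follows the rank of the altered income, differentiates between successive ranks, and treats increases and decreases separately. It then reduces the worst change to four candidate pairs of ranks, at some points neglecting terms that are small when total income is large. Evaluating the bound takes two further optimization algorithms, which rest on LR Theorems 4.1 and 4.2.

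In this article, we replace that analysis with one inequality. If two datasets with incomes in $[L,U]$ differ in one record, then

$$
|\text{difference of their Gini indices}|\;\le\;\frac{U-L}{\text{the smaller of their total incomes}}.
$$

The proof compares both indices with a baseline computed from the shared records, so the worst change never has to be located. The inequality holds for every $n\ge2$ and implies the theorem of LR with their constants.

Section 2 fixes notation and describes related work. Section 3 gives the release algorithm, and Section 4 contains the proofs. The proof of the main theorem lies entirely in Section 4.1. Section 5 discusses limitations.

## 2 Background

Let $n\ge2$, let $0\le L<U$ be public bounds, and put $R=U-L$. A dataset is a vector $Z=(z_1,\dots,z_n)\in[L,U]^n$, with total $T(Z)=\sum_i z_i$. We write $d(Z,Z')$ for the number of coordinates in which two datasets differ, and call them neighbors when $d(Z,Z')=1$. The confidential dataset is $X$, and $x_1\le\dots\le x_n$ are its entries in increasing order.

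### 2.1 Gini Index

We use the normalization on which the analysis of LR is based,

$$
g(Z)=\frac{\sum_{i<j}|z_i-z_j|}{(n-1)\,T(Z)},
\qquad\text{equivalently}\qquad
g(X)=\frac{\sum_{i}(2i-n-1)x_i}{(n-1)\,T(X)}. \tag{1}
$$

We set $g=0$ when the total is zero. Since $|z_i-z_j|\le z_i+z_j$, we have $0\le g\le1$. The other common normalization multiplies $g$ by $(n-1)/n$, so our bounds for fixed $n$ apply to it as well.

Several earlier ideas are close to those used here. Zagier (1983) bounds the index of a population from below in terms of the indices of its subgroups. The lower bound in (6) below is the case of his inequality in which one of two subgroups is a single person; we prove it directly. Li and Reiter (2026) bound the sensitivity of entropy indices by their range when $n-1$ incomes are fixed, and we take the same viewpoint. Lambert and Lanza (2003) and Stark and Kosiorowski (2025) study the threshold rank at which raising an income stops reducing inequality. That rank appears in Section 4.2.

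### 2.2 Differential Privacy

A randomized algorithm $\mathcal M$ is $\epsilon$-differentially private ($\epsilon$-DP) if

$$
\Pr(\mathcal M(Z)\in O)\le e^{\epsilon}\Pr(\mathcal M(Z')\in O)
$$

for all neighbors $Z,Z'$ and all measurable sets $O$. As in the theorems of LR, the sample size is fixed.

### 2.3 Smooth Sensitivity

The local sensitivity, and its largest value within distance $k$ of $X$, are

$$
LS(Z)=\sup_{d(Z,Z')=1}|g(Z)-g(Z')|,
\qquad
A^{(k)}(X)=\sup_{d(X,Z)\le k}LS(Z).
$$

For $\beta>0$, a function $S$ is a *$\beta$-smooth upper bound* if $S\ge LS$ and $S(Z)\le e^{\beta}S(Z')$ for all neighbors. Given such an $S$ and constants $\alpha>0$ and $\gamma>1$, the mechanism of Nissim et al. (2007) releases

$$
\tilde g(X)=g(X)+\frac{S(X)}{\alpha}\,\psi,
\qquad \psi\text{ drawn from the density } p(\psi)\propto\frac1{1+|\psi|^{\gamma}}. \tag{2}
$$

Their construction of $S$ starts from bounds on $A^{(k)}(X)$. Finding those bounds is the part of the problem that is specific to the Gini index.

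## 3 Algorithm

Let $t_k=t_k(X)$ be the smallest total among datasets within distance $k$ of $X$. It is attained by lowering the $k$ largest incomes to $L$. Thus,

$$
t_k=kL+\sum_{i=1}^{n-k}x_i\quad(0\le k\le n),
\qquad t_k=nL\quad(k>n).
$$

In particular, $t_{k+1}\ge t_k-R$. Define

$$
B_k(X)=\frac{R}{\max(R,\,t_{k+1})},
\qquad
S(X)=\max_{k\ge0}e^{-\beta k}B_k(X). \tag{3}
$$

Because $B_k$ is constant for $k\ge n-1$, one pass over the sorted data computes $S(X)$.

> **Algorithm 1: Private release of the Gini index**
>
> **Input:** sorted incomes $x_1\le\dots\le x_n$; bounds $L,U$; parameters $\alpha,\beta,\gamma$.
>
> 1. Set $t\leftarrow\sum_i x_i$ and $S\leftarrow0$.
> 2. For $k=0,\dots,n-1$, set $t\leftarrow t-(x_{n-k}-L)$ and then $S\leftarrow\max\{S,\ e^{-\beta k}R/\max(R,t)\}$.
> 3. Draw $\psi$ as in (2) and return $g(X)+S\psi/\alpha$.

To illustrate, take the toy data of LR, $X=(3,6,7,7.5)$ with $[L,U]=[0,10]$. Here $(t_1,\dots,t_4)=(16,9,3,0)$, so $B_0=0.625$ and $B_k=1$ for $k\ge1$. Hence $S(X)=\max(0.625,e^{-\beta})$. At $k=0$, the main bound of LR is about $0.815$ and their relaxed bound is $1$.

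## 4 Analysis

Section 4.1 proves the main theorem. Section 4.2 proves the two theorems of LR on extremal subsets, which we use nowhere else. Section 4.3 derives the privacy and accuracy guarantees.

### 4.1 Upper Bound on Local Sensitivity

#### 4.1.1 Changing one element

**Lemma 4.1.** *If $Z$ and $Z'$ are neighbors with positive totals, then*

$$
|g(Z)-g(Z')|\le\frac{R}{\min\{T(Z),T(Z')\}}.
$$

*Proof.* Let $w_1,\dots,w_{n-1}$ be the shared incomes, and let $z$ be the remaining income in $Z$. Put

$$
T_0=\sum_i w_i,\qquad
N_0=\frac1{n-1}\sum_{i<j}|w_i-w_j|,\qquad
D=\frac1{n-1}\sum_i|w_i-z|.
$$

Let $c=N_0/T_0$, with $c=0$ if $T_0=0$. In either case $N_0=cT_0$, so (1) gives

$$
g(Z)=\frac{N_0+D}{T_0+z}=c+\frac{D-cz}{T(Z)}. \tag{4}
$$

We claim that $0\le D-cz\le R$. The upper bound holds because $D$ is an average of distances in $[L,U]$ and $cz\ge0$. For the lower bound, the identity $z(w_i-w_j)=w_j(w_i-z)-w_i(w_j-z)$ gives

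$$
z\,|w_i-w_j|\le w_j\,|w_i-z|+w_i\,|w_j-z|. \tag{5}
$$

Sum (5) over $i<j$. On the right, $|w_i-z|$ receives the coefficient $T_0-w_i\le T_0$. Hence $zN_0\le T_0D$, and so $cz\le D$. By (4),

$$
c\le g(Z)\le c+\frac{R}{T(Z)}. \tag{6}
$$

Since $c$ depends only on the shared incomes, (6) holds for $Z'$ with the same $c$. Both indices therefore lie in an interval of length $R/\min\{T(Z),T(Z')\}$. ∎

Inequality (5) is Ptolemy's inequality for the four collinear points $0,z,w_i,w_j$. The lemma is sharp for all $n$, $L$ and $U$, since the neighbors $(U,\dots,U)$ and $(L,U,\dots,U)$ have indices $0$ and $R/(nU-R)$.

The same proof covers adding or deleting a record. If $n\ge3$ and $T_0>0$, the index of $(w_1,\dots,w_{n-1})$ is $c+N_0/((n-2)T_0)$, and $N_0/(n-2)\le R/2$. This index and $g(Z)$ both lie in $[c,c+R/T_0]$, so they differ by at most $R/T_0$.

#### 4.1.2 Changing $k$ elements

We first state the two bounds of LR. Among datasets within distance $k$ of $X$, let $u_k\ge t_k$ be the largest total, and let $\min g_{(k)}$ and $\max g_{(k)}$ be the extreme values of the index. In their notation, $t_k=n\min\bar x_{(k)}$ and $u_k=n\max\bar x_{(k)}$. For $t_k>R$, put

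$$
C_1=\max\left\{\frac{R\,(1-\min g_{(k)})}{t_k+R},\ \frac{2(u_k-nL)}{(n-1)\,t_k}\right\},
$$

$$
C_2=\max\left\{\frac{R\,\bigl(\max g_{(k)}+1-\frac2{n-1}\bigr)}{t_k-R},\ \frac{2(nU-t_k)}{(n-1)(t_k-R)}\right\}.
$$

Let $\tau=T(X)/R$, which they write as $n/IQ(X)$. Their main bound and their relaxed bound are, respectively,

$$
E_k=\begin{cases}\min\{1,\max(C_1,C_2)\}&\text{if }t_k>R,\\ 1&\text{otherwise,}\end{cases}
\qquad
F_k=\begin{cases}\dfrac{2}{\tau-k-1}&\text{if }\tau-k-1>2,\\[4pt] 1&\text{otherwise.}\end{cases}
$$

LR Theorems 4.3 and 4.4 assert that $E_k$ and $F_k$ bound $A^{(k)}(X)$ from above. (They reuse the symbol $A^{(k)}$ for the bounds themselves.) They also set the relaxed bound to $1$ when $\bar x-kR/n<L$. This extra clause can only weaken the bound, so we omit it.

**Theorem 4.1.** *For every $X\in[L,U]^n$ and every $k\ge0$,*

$$
A^{(k)}(X)\le B_k(X)\le\min(E_k,F_k).
$$

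*Moreover, $B_k(X)\le F_k/2$ whenever $F_k<1$.*

*Proof.* If $t_{k+1}\le R$, then $B_k=1\ge A^{(k)}(X)$. Otherwise, any dataset within distance $k$ of $X$, and any neighbor of that dataset, has total at least $t_{k+1}$. Lemma 4.1 then gives $A^{(k)}(X)\le R/t_{k+1}=B_k$.

It remains to compare formulas. Since $B_k\le1$, we need only consider bounds that are below $1$.

If $F_k<1$, then $t_{k+1}\ge T(X)-(k+1)R=(\tau-k-1)R>0$. Hence $B_k\le F_k/2$.

If $E_k<1$, then $t=t_k$ exceeds $R$, and $B_k\le R/(t-R)$. When $2(nU-t)\ge(n-1)R$, this is at most the second entry of $C_2$. Otherwise,

$$
2t\ \ge\ 2(t-nL)\ =\ 2nR-2(nU-t)\ >\ (n+1)R.
$$

Thus $t-R>t(n-1)/(n+1)$, and

$$
\frac{R}{t-R}<\frac{(n+1)R}{(n-1)\,t}<\frac{2(t-nL)}{(n-1)\,t}\le C_1 .
$$

In both cases, $B_k\le E_k$. ∎

The comparison uses only the second entries of $C_1$ and $C_2$. The entries involving $\min g_{(k)}$ and $\max g_{(k)}$ can therefore be dropped, along with the two algorithms that compute them.

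### 4.2 Maximal and Minimal Gini Subsets

LR Theorems 4.1 and 4.2 are of independent interest, and one argument proves both. It combines the linearization of a ratio (Dinkelbach 1967) with the threshold rank mentioned in Section 2.1. Banks et al. (2025) obtain optimizers with a similar single switch point for grouped data.

**Theorem 4.2.** *Let $1<k<n$. Among the $k$-element subsets of $x_1\le\dots\le x_n$, the largest Gini index is attained by deleting $n-k$ consecutive elements. The smallest is attained by keeping $k$ consecutive elements.*

*Proof.* We may assume $x_n>0$. Take any subset $Q=(x_{i_1},\dots,x_{i_k})$ with $i_1<\dots<i_k$, and let $\lambda=g(Q)$. For a sorted nonnegative vector $V=(v_1,\dots,v_k)$, formula (1) gives

$$
H(V):=T(V)\,\bigl(g(V)-\lambda\bigr)=\sum_{r=1}^k a_rv_r,
\qquad a_r=\frac{2r-k-1}{k-1}-\lambda .
$$

We have $H(Q)=0$. The weights increase and satisfy $a_1<0\le a_k$. So there is an $s$ with $1\le s<k$ such that $a_r<0$ exactly when $r\le s$.

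First replace $i_r$ by $r$ for $r\le s$, and by $n-k+r$ for $r>s$. Entries with negative weight do not increase, and the others do not decrease. The new subset $Q^+$ therefore has $H(Q^+)\ge0$. It contains $x_n>0$, so $g(Q^+)\ge\lambda$. It omits $n-k$ consecutive elements.

Now start again from $Q$ and replace each $i_r$ by $i_s+r-s$. Entries with negative weight do not decrease, and the others do not increase. The new subset $Q^-$ therefore has $H(Q^-)\le0$. Thus $g(Q^-)\le\lambda$, which also holds if its total is zero. It consists of $k$ consecutive elements.

Apply the first step to a maximizer and the second to a minimizer. ∎

### 4.3 Smooth Sensitivity of the Gini Index

The remaining steps are standard, and we include them for completeness. Parts 1 and 2 below follow the arguments of Nissim et al. (2007). Part 3 with $\beta=\epsilon/\gamma$ is LR Theorem 4.5, and we keep their split of the range of $k$.

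**Theorem 4.3.** *Let $\alpha,\beta,\epsilon,\eta>0$ and $\gamma>1$, and define $S$ by (3).*

1. *$S$ is a $\beta$-smooth upper bound on $LS$.*
2. *Algorithm 1 is $\epsilon$-DP whenever $\gamma\alpha+\max(1,\gamma-1)\beta\le\epsilon$.*
3. *If $\tau\ge2\max\left\{\dfrac2{\epsilon\eta}+1,\ \dfrac1\beta\ln\dfrac1{\epsilon\eta}\right\}$, then $S(X)\le\max_{k\ge0}e^{-\beta k}F_k\le\epsilon\eta$.*

*Proof.* For part 1, Theorem 4.1 gives $S\ge B_0\ge LS$. Let $X'$ be a neighbor of $X$. Any dataset within distance $k+1$ of $X$ is within distance $k+2$ of $X'$, so $B_k(X)\le B_{k+1}(X')$. Multiplying by $e^{-\beta k}$ and maximizing over $k$ gives $S(X)\le e^\beta S(X')$.

For part 2, the output has density $\sigma^{-1}p((y-\mu)/\sigma)$ at $y$, where $\mu=g(X)$ and $\sigma=S(X)/\alpha>0$. Let $\ell$ be its logarithm, and put $v=|y-\mu|/\sigma$. Then

$$
\left|\frac{\partial\ell}{\partial\mu}\right|=\frac{\gamma v^{\gamma-1}}{\sigma(1+v^\gamma)}\le\frac\gamma\sigma,
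\qquad
\left|\frac{\partial\ell}{\partial\ln\sigma}\right|=\left|\frac{\gamma v^\gamma}{1+v^\gamma}-1\right|\le\max(1,\gamma-1).
$$

To pass to a neighbor, first move $\mu$ by at most $S(X)=\alpha\sigma$, and then move $\ln\sigma$ by at most $\beta$. At every $y$, the total change in $\ell$ is at most $\epsilon$.

For part 3, the first inequality follows from Theorem 4.1. If $k\le\tau/2$, then $\tau-k-1\ge2/(\epsilon\eta)$, so $F_k\le\epsilon\eta$. If $k>\tau/2$, then $e^{-\beta k}F_k\le e^{-\beta\tau/2}\le\epsilon\eta$. ∎

The condition in part 2 covers the choice $\alpha=\epsilon/(4\gamma)$, $\beta=\epsilon/\gamma$ for $4/3\le\gamma\le4$. This includes the value $\gamma=2$ in the experiments of LR. With the same $\alpha$ and the value $\beta=\epsilon/(2(\gamma+1))$ from their Algorithm 3, the condition holds for every $\gamma>1$.

Parts 1 and 2 remain true if $E_k$ or $F_k$ replaces $B_k$ in the definition of $S$. Passing from $(X,k)$ to $(X',k+1)$ lowers no numerator and raises no denominator in these bounds, so the same proof applies. (One entry of $C_2$ can be negative when $n=2$, but then it does not attain the maximum.)

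Finally, the extra clause omitted from $F_k$ has no effect when $L=0$. When $L>0$, it must be omitted for part 3 to hold. Otherwise the relaxed bound at $X=(L,\dots,L)$ and $k=1$ would equal $1$, and the maximum would be at least $e^{-\beta}$ however large $n$ is.

## 5 Discussion

A valid noise scale for the Gini index can be computed from income totals alone, in linear time after sorting. By Theorem 4.1, with the same parameters this scale is never larger than the one obtained from either bound of LR. That comparison holds for every dataset, and we have not run simulations.

Although Lemma 4.1 is sharp, $S(X)$ is in general only an upper bound on the exact smooth sensitivity. It also depends on the confidential data, so the privacy guarantee covers the release of $\tilde g(X)$ but not of $S(X)$. If $U$ is estimated privately, the cost of that step must be added to the privacy budget. Like LR, we do not treat survey weights.
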